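# Equal 1-Variation Splitting by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A path can be summarised by its level-$N$ signatures over $m$ subintervals, and this summary can be used to approximate solutions of linear controlled differential equations. The dissertation *Efficient Path Signature Features* bounds the resulting error and shows that subpaths of equal 1-variation minimise the bound at every level of the signature.

We give a short proof of both statements, including uniqueness of the minimiser. Induction on $m$ reduces the minimisation to the sign of a polynomial in one variable. Symmetry gives this polynomial a double zero at the equal split. Its coefficients change sign at most twice, so it has no other positive zero.

## 1 Introduction

Chen's identity expresses each level of the signature of a path as a sum of products of signature terms of its subpaths. If the signatures of the subpaths are truncated at level $N$, some of these products are lost. How much is lost depends on where the path is cut.

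The main theoretical result of [Can24] describes this dependence and has two parts.

- At each level $n$ with $N<n\le mN$, the factorial decay bound on the lost products is minimised exactly when the $m$ subpaths have equal 1-variation [Can24, Proposition 5.6].
- For this partition, the retained products approximate the solution of a linear controlled differential equation (CDE) with an explicit error bound [Can24, Proposition 5.8].

The difficulty lies in the first part, where the objective is symmetric but need not be convex. The proof in [Can24] moves length from one subpath to another, differentiates a constrained $m$-fold sum, and finds the sign of the derivative by reindexing, cancelling and pairing terms. Ferrucci, Perrée and Lyons [FPL26, Theorem 1.3] later obtained the equal split from Jensen's inequality. They minimise a different, larger bound, and their theorem gives neither statement above (see Remark 3.7).

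After normalisation, the first part concerns the birthday problem with unequal probabilities, and in that form the inequality is classical. The probability that some box receives more than $N$ balls is Schur-convex in the box probabilities. This follows from theorems of Rinott [Rin73] and of Proschan and Sethuraman [PS77], and is attributed in [SW22, Section 1.2] to Holst [Hol95]. That route also rests on determining the effect of a transfer between two boxes. Uniqueness needs a strict form of the comparison.

The purpose of this note is to prove the result without any such comparison. We use only two properties of the event that no box overflows: it treats the boxes alike, and it survives the removal of a ball. The tools are old. Equalising all variables but one by induction is a familiar way to prove the AM–GM inequality, which is the case $N=1$, $n=m$. Counting sign changes in a binomial mixture is a standard use of variation diminution [Kar68], closely related to the crossing criterion of Karlin and Novikoff [KN63]. Our contribution is their combination with symmetry in Section 3.2, which we have not seen used for this problem.

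Section 2 collects the classical background, with proofs. Section 3 proves both parts of the result, and Section 4 compares the argument with earlier ones. No lemma of [Can24] is used.

## 2 Background

### 2.1 Signatures and linear CDEs

Give $\mathbb R^d$ and $\mathbb R^e$ any norms, and give the tensor powers of $\mathbb R^d$ any norms with $\|v_1\otimes\cdots\otimes v_n\|\le\|v_1\|\cdots\|v_n\|$. This includes the $\ell^1$ setting of [Can24].

Let $X:[0,T]\to\mathbb R^d$ be continuous and of bounded variation. Its 1-variation defines an atomless measure $\nu$ by $\nu([s,t])=\|X\|_{1,[s,t]}$, and $dX_s=\xi_s\,d\nu(s)$ for a density with $\|\xi_s\|\le1$.

**Definition 2.1** (Linear CDE)**.** For $A\in L(\mathbb R^d,L(\mathbb R^e,\mathbb R^e))$ and $y_0\in\mathbb R^e$, let $Y$ be the continuous solution of
$$Y_t=y_0+\int_0^tA(dX_s)\,Y_s.\tag{1}$$
It exists and is unique by the Picard–Lindelöf theorem [LCL07, Theorem 1.3]. We write $\|A\|$ for the operator norm, and define a linear map $A^{\otimes n}$ by $A^{\otimes n}(v_1\otimes\cdots\otimes v_n)=A(v_n)\cdots A(v_1)$, with $A^{\otimes0}(1)=I$.

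**Definition 2.2** (Signatures over a partition)**.** Put $S^0(X)_{s,t}=1$ and
$$S^n(X)_{s,t}=\int_{s<s_1<\cdots<s_n<t}dX_{s_1}\otimes\cdots\otimes dX_{s_n}.$$
Given a partition $0=t_0\le\cdots\le t_m=T$, let $x_i=\|X\|_{1,[t_{i-1},t_i]}$. For $\alpha\in\mathbb Z_{\ge0}^m$, write $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$, $x^\alpha=\prod_ix_i^{\alpha_i}$ and
$$S^\alpha=S^{\alpha_1}(X)_{t_0,t_1}\otimes\cdots\otimes S^{\alpha_m}(X)_{t_{m-1},t_m}.$$

**Proposition 2.3** (Chen's identity, factorial decay and the Picard series; cf. [LCL07, Chapter 2])**.** *If $\|A\|\le r$, then*
$$S^n(X)_{0,T}=\sum_{|\alpha|=n}S^\alpha,\tag{2}$$
$$\|S^\alpha\|\le\frac{x^\alpha}{\alpha!},\qquad\big\|A^{\otimes|\alpha|}(S^\alpha)\big\|\le r^{|\alpha|}\frac{x^\alpha}{\alpha!},\tag{3}$$
$$Y_T=\sum_\alpha A^{\otimes|\alpha|}(S^\alpha)\,y_0,\tag{4}$$
*and the last series converges absolutely.*

*Proof.* Divide the simplex $\{0<s_1<\cdots<s_n<T\}$ according to the number $\alpha_i$ of coordinates in the $i$th subinterval. Up to a null set, each piece is a product of $m$ simplices. By Fubini's theorem it contributes $S^\alpha$, which gives (2).

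This piece has $\nu^{\otimes n}$-measure $x^\alpha/\alpha!$, since the $\alpha_i!$ orderings within the $i$th subinterval have equal measure and ties are null. The integrands $\xi_{s_1}\otimes\cdots\otimes\xi_{s_n}$ and $A(\xi_{s_n})\cdots A(\xi_{s_1})$ have norms at most $1$ and $r^n$. This gives (3) and the absolute convergence.

Repeated substitution of (1) into itself gives
$$Y_T-\sum_{k<n}A^{\otimes k}\big(S^k(X)_{0,T}\big)y_0=\int_{0<s_1<\cdots<s_n<T}A(dX_{s_n})\cdots A(dX_{s_1})\,Y_{s_1}.$$
The right side has norm at most $\sup_t\|Y_t\|\,(r\|X\|_{1,[0,T]})^n/n!$, which tends to zero. Together with (2), this proves (4). $\square$

### 2.2 The rule of signs

**Lemma 2.4** (Descartes)**.** *If the nonzero coefficients of a real polynomial $g(z)=\sum_jg_jz^j\not\equiv0$ change sign $k$ times, then $g$ has at most $k$ positive zeros, counted with multiplicity.*

*Proof (standard).* The case $k=0$ is clear. Otherwise, choose a non-integer $s$ between the two indices of a sign change. The polynomial $z^{s+1}(z^{-s}g)'=\sum_j(j-s)g_jz^j$ has $k-1$ sign changes, so by induction it has at most $k-1$ positive zeros. By Rolle's theorem, $z^{-s}g$ has at most $k$. $\square$

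## 3 Approximation of solutions to linear CDEs

### 3.1 The error at each level

Fix a truncation level $N\ge1$. The level-$N$ signatures of the subpaths determine every $S^\alpha$ with $\max_i\alpha_i\le N$.

**Definition 3.1.** For $n\ge0$, let
$$\tilde S^n=\sum_{\substack{|\alpha|=n\\ \max_i\alpha_i\le N}}S^\alpha,\qquad R_n(x)=\sum_{\substack{|\alpha|=n\\ \max_i\alpha_i>N}}\frac{x^\alpha}{\alpha!}.$$

By (2) and (3), we have $\|S^n(X)_{0,T}-\tilde S^n\|\le R_n(x)$. For a path of length $L>0$, the best choice of partition for this bound is given by the problem
$$\min R_n(x)\quad\text{subject to}\quad x_i\ge0,\quad x_1+\cdots+x_m=L.\tag{5}$$
With $n=N+k$, this is problem (20) of [Can24], except that we also allow $x_i=0$.

Since $R_n$ is homogeneous, we may take $L=1$. Throw $n$ balls independently into $m$ boxes, with probability $x_i$ for box $i$. Say that the balls *fit* if no box receives more than $N$ of them. By the multinomial formula, they fit with probability
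$$P_n(x)=n!\sum_{\substack{|\alpha|=n\\ \max_i\alpha_i\le N}}\frac{x^\alpha}{\alpha!}.$$
This is a symmetric polynomial, and it equals $1-n!\,R_n(x)$ on probability vectors. Thus (5) asks us to maximise $P_n$.

### 3.2 The optimal partition

Write $u_m=(1/m,\dots,1/m)$.

**Proposition 3.2** ([Can24, Proposition 5.6])**.** *For all $m\ge1$, $n\ge0$ and probability vectors $x\in\mathbb R^m$,*
$$P_n(x)\le P_n(u_m),$$
*with strict inequality if $N<n\le mN$ and $x\ne u_m$. Hence $x_1=\cdots=x_m=L/m$ solves (5) for every $n$, and is the only solution when $N<n\le mN$.*

*Proof.* We use induction on $m$. The balls always fit if $n\le N$ and never fit if $n>mN$, and these cases cover $m=1$. So let $N<n\le mN$, and put $c=P_n(u_m)>0$. Let $x\ne u_m$, and relabel the boxes so that $x_1>1/m$. We may assume $x_1<1$, since otherwise $P_n(x)=0$.

Put $c_j=P_{n-j}(u_{m-1})$ for $0\le j\le N$, and $c_j=0$ for $j>N$. Condition on the number $j$ of balls in the first box and apply the induction hypothesis to the other boxes. This gives $P_n(x)\le\varphi(x_1)$, where
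$$\varphi(p)=\sum_{j=0}^nc_j\binom njp^j(1-p)^{n-j}=P_n\Big(p,\frac{1-p}{m-1},\dots,\frac{1-p}{m-1}\Big).$$
In the variable $z=p/(1-p)$, the binomial theorem gives
$$\frac{c-\varphi(p)}{(1-p)^n}=\sum_{j=0}^n(c-c_j)\binom njz^j=:g(z).$$

*The polynomial $g$ has a multiple zero at $z_0=1/(m-1)$.* Indeed, $z_0$ corresponds to $p=1/m$, and $\varphi(1/m)=c$. By symmetry the partial derivatives of $P_n$ all agree at $u_m$, so $\varphi'(1/m)=0$.

*The coefficients of $g$ change sign at most twice.* Indeed, removing a ball cannot spoil a fit, so $c-c_j$ is non-increasing for $0\le j\le N$. For $j>N$ it equals $c>0$.

By Lemma 2.4, $g$ has no positive zero other than $z_0$. Its leading coefficient is $c>0$, so $g(z)>0$ for $z>z_0$. Since $x_1>1/m$, we conclude that $P_n(x)\le\varphi(x_1)<c$. $\square$

**Example 3.3.** For $N=2$, $m=3$ and $n=4$, we have $c=\frac23$ and $(c_0,\dots,c_4)=(\frac38,\frac34,1,0,0)$. Then
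$$24\,g(z)=7-8z-48z^2+64z^3+16z^4=(1-2z)^2(7+20z+4z^2).$$

### 3.3 The error in the solution

**Definition 3.4** ([Can24, Definition 5.7])**.** The approximate solution is
$$\tilde Y_T=\sum_{n=0}^{mN}A^{\otimes n}(\tilde S^n)\,y_0.$$

As in [Can24], let $C(N,k,m)$ be the sum of the multinomial coefficients $(N+k)!/\alpha!$ over all $\alpha\in\mathbb Z_{\ge0}^m$ with $|\alpha|=N+k$ and $\max_i\alpha_i>N$.

**Proposition 3.5** ([Can24, Proposition 5.8])**.** *Let $\|A\|\le r$. For every partition,*
$$\|Y_T-\tilde Y_T\|\le\|y_0\|\sum_{n>N}r^nR_n(x).\tag{6}$$
*If $\|X\|_{1,[0,T]}\le L$ and the subpaths have equal 1-variation, then*
$$\|Y_T-\tilde Y_T\|\le\|y_0\|\left(\sum_{n=N+1}^{mN}\Big(\frac{rL}m\Big)^n\frac{C(N,n-N,m)}{n!}+\sum_{n=mN+1}^\infty\frac{(rL)^n}{n!}\right).\tag{7}$$

*Proof.* The sum $\tilde Y_T$ consists of the terms of (4) with $\max_i\alpha_i\le N$. Applying (3) to the remaining terms gives (6).

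An equal split exists because $\nu$ has no atoms, and it has $x_i\le L/m$ for all $i$. The coefficients of $R_n$ are non-negative, so for $n>N$,
$$R_n(x)\le R_n\Big(\frac Lm,\dots,\frac Lm\Big)=\Big(\frac Lm\Big)^n\frac{C(N,n-N,m)}{n!}.$$
When $n>mN$, every $\alpha$ with $|\alpha|=n$ is counted, so $C(N,n-N,m)=m^n$. Substituting into (6) gives (7). $\square$

**Remark 3.6.** Let $\ell=\sum_ix_i$. Summing over all $\alpha$ and subtracting the retained terms gives the closed form
$$\sum_{n>N}r^nR_n(x)=\exp(r\ell)-\prod_{i=1}^m\sum_{j=0}^N\frac{(rx_i)^j}{j!}.$$
Equality holds in (6) when $d=e=1$, $A(v)y=rvy$ and $X$ is non-decreasing, because then $S^\alpha=x^\alpha/\alpha!$. So (6) is the exact worst-case error of this scheme for given subpath lengths, and (7) cannot be improved. The same scalar equation is used in [FPL26] to study asymptotic sharpness.

**Remark 3.7.** Cover the set $\{\alpha:\max_i\alpha_i>N\}$ by the $m$ sets $\{\alpha:\alpha_i>N\}$, and use $(N+1+k)!\ge(N+1)!\,k!$. This gives
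$$\sum_{n>N}r^nR_n(x)\le\exp(r\ell)\sum_{i=1}^m\frac{(rx_i)^{N+1}}{(N+1)!},$$
with strict inequality when $r\ell>0$. The right side is the bound minimised in [FPL26, Theorem 1.3]. It is convex for fixed $\ell$, but minimising it does not locate the minimum of the left side or of any single $R_n$.

## 4 Conclusions

We have proved both parts of the main result of [Can24], for arbitrary norms and with zero-length subpaths allowed. Remark 5.5 of that work cautions that symmetry does not settle the optimisation, because the objective is not convex. Symmetry does make the equal split a critical point, and after one induction step a count of sign changes takes the place of convexity.

This removes the comparison of two subpaths, which is the central calculation both in [Can24] and in the approach through Schur-convexity. No constrained sum is reindexed, and the numbers $c_j$ are never computed. The argument is also global. It needs no separate proof that a minimiser exists, as a perturbation argument on the open simplex does, and it yields uniqueness in the same step as the inequality.

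The argument compares each partition only with the equal split. This is all that the result of [Can24] asserts; to rank two unequal partitions, one should still use Schur-convexity.
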